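# BREAKING THE SINGLE RING THEOREM AT FIXED SINGULAR VALUES: SMALL ROTATIONS AND EXACT UNITARY DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Single Ring Theorem says that the eigenvalues of $W\Lambda$, with $W$ an $N\times N$ Haar unitary and $\Lambda$ positive diagonal, fill a disk or an annulus. We ask how far the hypothesis on $W$ can be weakened. We assume that $\Lambda$ is bounded, that $\Lambda^{-1}$ is polynomially bounded, and that the limiting law of $\Lambda$ is not a point mass and has no atom at zero. The theorem survives every change of $W$ of operator norm $o(1/N)$. In contrast, with probability tending to one, a unitary change of norm $(\log N)^A/N$ splits the spectrum into any fixed number (at least three) of rings, separated by empty gaps. The singular values stay exactly the same. We then construct exact unitary $t$-designs with $t=N^{1/4}/(\log N)^A$ for which the theorem fails in the same way, and prove that it holds for every exact design with $t\ge N\log N$.

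## 1. Introduction

The eigenvalues of a large complex matrix drawn from
$$P(\phi)\propto e^{-N\operatorname{tr}\mathcal V(\phi^*\phi)}\tag{1.1}$$
fill a disk or an annulus, however many wells the polynomial $\mathcal V$ has. This Single Ring Theorem was found by Feinberg and Zee [1]. Its free probability version is due to Haagerup and Larsen [3]. It was proved for matrices in [4, 5], and on the optimal local scale in [6].

Such a matrix is unitarily conjugate to $W\Lambda$, where $\Lambda$ holds the singular values and $W$ is Haar distributed. Feinberg, Scalettar and Zee [2, Section 2] attribute the theorem to the smearing produced as $W$ explores $U(N)$. They note that this explanation fails if $W$ does not explore the whole group, and offer normal and partially normal matrices as rare exceptions. Recent simulations show the ring splitting under a macroscopic bias towards normality [7].

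How close to Haar measure must $W$ be? We measure closeness first in operator norm, and then by the number of moments that agree exactly.

Let $\Lambda=\operatorname{diag}(\lambda_1\le\dots\le\lambda_N)$ be positive and deterministic, and put $\sigma_i=\lambda_i^2$. We assume throughout:

**(H)** $N^{-C_0}\le\sigma_i\le C_0$, and the empirical law of the $\sigma_i$ converges to a law $\tilde\rho$ that is not a point mass and has no atom at $0$.

For (1.1), with $\mathcal V$ a confining polynomial, (H) holds in probability and one conditions on $\Lambda$. Convergence and the upper bound are standard. The lower bound holds because translating all $\sigma_i$ by $N^{-3}$ changes their density by a factor $1+o(1)$ on bounded sets.

Let $\mu$ be the single ring law. Its radii are given by $R_{out}^2=\langle\sigma\rangle$ and $R_{in}^{-2}=\langle\sigma^{-1}\rangle$, with averages over $\tilde\rho$ [2, 3]. Write $U_\nu(z)=\int\log|z-w|\,d\nu(w)$ and $U=U_\mu$.

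Call a probability law $\nu$ *split* if there are radii $R_{in}<b_-<c_1<\dots<c_m<b_+<R_{out}$ such that:

- outside the annulus $b_-<|z|<b_+$, we have $\nu=\mu$ and $U_\nu=U$;
- inside it, $\nu$ is a positive combination of the uniform measures on the circles $|z|=c_j$, and $U_\nu\le U$.

The support of $\nu$ has $m+2$ components. Split laws exist for every $m\ge1$: cut an annulus into $m$ annuli, and collapse each onto the circle of its geometric mean radius under $\mu$.

Let $\mathcal S(\nu,\varepsilon)$ be the set of $W'\in U(N)$ for which:

- the empirical eigenvalue law of $W'\Lambda$ is within $\varepsilon$ of $\nu$ in the bounded Lipschitz metric;
- every eigenvalue modulus in $[b_-,b_+]$ is within $\varepsilon$ of $\{b_-,c_1,\dots,c_m,b_+\}$.

Below, $A$ is an absolute constant.

**Theorem 1.** *Assume (H), and let $W$ be Haar distributed.*

*(a) If $W'$ depends arbitrarily on $W$ and $\|W'-W\|=o(1/N)$, the empirical eigenvalue law of $W'\Lambda$ tends to $\mu$ in probability.*

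*(b) Let $\nu$ be split and $\varepsilon>0$. With probability tending to one, there is $W'\in\mathcal S(\nu,\varepsilon)$ with $\|W'-W\|\le(\log N)^A/N$.*

**Corollary.** *Assume also that $N^{-1}\sum\log\sigma_i\to\langle\log\sigma\rangle$. A rotation invariant law $\nu$ is the limit in probability of the eigenvalue laws of $W'\Lambda$, for some unitary $W'$ with $\|W'-W\|\to0$, if and only if $U(0)\le U_\nu\le U$. Every such limit is attained with $\|W'-W\|\le(\log N)^A/N$.*

A probability measure on $U(N)$ is an *exact $t$-design* [24] if the mean of $W^{\otimes t}\otimes\overline W^{\otimes t}$ equals its Haar mean.

**Theorem 2.** *Assume (H).*

*(a) If $W$ is drawn from an exact $t$-design with $t\ge N\log N$, the empirical eigenvalue law of $W\Lambda$ tends to $\mu$ in probability.*

*(b) Let $\nu$ be split, $\varepsilon>0$ and $t\le N^{1/4}/(\log N)^A$. There are exact $t$-designs, depending on $\Lambda$, that give $\mathcal S(\nu,\varepsilon)$ probability tending to one.*

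Theorem 1 is sharp up to the logarithm. Matrices with many rings lie next to a typical member of (1.1) and have exactly the same weight. Theorem 2 shows that exact knowledge of all moments of $W$ up to order $N^{1/4-o(1)}$ does not imply the Single Ring Theorem. We do not determine the critical order between $N^{1/4}$ and $N\log N$.

It is well known that special non-normal matrices have unstable spectra, and that small random noise restores the law predicted by free probability [8]. Our construction runs in the opposite direction, starting from a typical matrix. Its eigenvalue condition numbers are of order $\sqrt N$ [9], so first order perturbation theory would predict displacements of only $N^{-1/2+o(1)}$ in Theorem 1(b). We know of no published result that breaks the theorem by small changes at fixed singular values, or for designs of growing order.

Section 2 develops hermitization at scale $1/N$ and proves Theorem 1(a). In Section 3 we plant an invariant subspace on which the matrix acts as a weighted shift with a huge resolvent. In Section 4 this shift amplifies a tiny second perturbation, which opens the gaps. Section 5 restores the singular values and completes Theorem 1. Section 6 treats designs. Two estimates for Haar matrices are proved in the Appendix.

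## 2. Hermitization at Scale $1/N$

Put $\phi=W\Lambda$ and $L=\log N$. Constants $c,C>0$ do not depend on $N$, and $L^{O(1)}$ means $CL^a$ with $a$ absolute. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and "whp" for "with probability tending to one". In statements invariant under unitary conjugation, we may take $\phi$ to be bi-unitarily invariant. A *bulk annulus* is a compact annulus inside $R_{in}<|z|<R_{out}$.

We use the standard criterion [15]: if $\|X_N\|$ is bounded and $N^{-1}\log|\det(z-X_N)|\to U_\nu(z)$ in probability for almost every $z$, then the eigenvalue law of $X_N$ tends to $\nu$ in probability.

With $r=|z|$, and with $\langle\cdot\rangle_N$ the average over the $\sigma_i$, define
$$2U_N(z)=\sup_{\omega>0}\Big\{\langle\log(\sigma+\omega)\rangle_N-\log(1+\omega/r^2)\Big\}.\tag{2.1}$$
Set $x=\omega/(\sigma+\omega)$ and $\gamma=\langle x\rangle_N$. Stationarity reads $r^2=\omega(1-\gamma)/\gamma$, which is the master equation of [1, 2]. Along its solutions,
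$$\frac{dU_N}{d\log r}=\gamma,\qquad\frac{d\gamma}{d\log\omega}=\langle x(1-x)\rangle_N,\qquad\frac{d\log r^2}{d\log\omega}=\frac{\operatorname{Var}x}{\gamma(1-\gamma)}.$$
Hence $U_N$ is convex in $\log r$, with slope in $[0,1]$. On a bulk annulus its second derivative lies in $[c,C]$ for large $N$. Moreover $U_N(z)\to U(z)$ for $z\ne0$.

Let $Y=z-\phi$ and
$$H_z(y)=Y^*Y+y^2,\qquad G_z(y)=y^2H_z(y)^{-1},\qquad\Delta_z(y)=\log\det H_z(y)-2NU_N(z).$$
The next lemma is a coarse form of the local law of [6], with logarithmic errors. The mean of the determinant is known [10, 11]. Determinants are compared with their second moments, for independent entries, in [12].

**Lemma 2.1.** *Fix $C_1$ and a bulk annulus $\mathcal B$. With probability at least $1-N^{-2}$, for all $N^{-1/2}\le|z|\le C_1$ and $N^{-10}\le y\le1$,*
$$-CL\le\Delta_z(y)\le CL+2Ny/|z|,\qquad\operatorname{tr}G_z(y)\le C(L+Ny/|z|).\tag{2.2}$$
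*If also $z\in\mathcal B$ and $y\ge L^2/N$, then $Y$ has at least $cNy$ singular values in $[0,y]$.*

*Proof.* Let $a_i$ be the $i$th elementary symmetric function of the $\sigma$'s, divided by $\binom Ni$. The singular values of $Y$ are distributed as those of a sum of two independent bi-invariant matrices, with singular values $\Lambda$ and $r$. Expand $\det H$ in squared minors of this sum, and each minor in products of minors of the summands. These products are orthogonal by phase invariance, which gives
$$\mathbb E\det H=\sum_{i+j+k=N}\binom{i+k}k\binom{j+k}k\,a_i\,r^{2j}y^{2k}.\tag{2.3}$$
With $u=\omega/(r^2+\omega)$,
$$\frac{\det(\Lambda^2+\omega)}{(1+\omega/r^2)^N}=\sum_i\binom Niu^{N-i}(1-u)^i\,a_ir^{2(N-i)}.$$
Bounding this average by its largest term, and also integrating it over $u\in[0,1]$, we get
$$e^{2NU_N}\le\max_ia_ir^{2(N-i)}\le\sum_ia_ir^{2(N-i)}\le(N+1)e^{2NU_N}.\tag{2.4}$$
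Thus $1\le e^{-2NU_N}\mathbb E\det H\le(N+1)(1+y/r)^{2N}$.

For $z\in\mathcal B$, applying (2.4) at neighboring radii shows that the maximizing $i$ satisfies $i,N-i\ge cN$. The terms of (2.3) with this $i$ improve the lower bound from $1$ to $e^{cNy}/(N+1)$.

For a fixed vector $v$, the quantity $v^*Hv$ depends only on $W\Lambda v$. A complex reflection couples $W$, up to rank one, with a Haar matrix independent of $W\Lambda v$. By interlacing, this changes $\det H$ by a factor at most $N^C$. Therefore
$$1=\pi^{-N}\int\mathbb E\big[\det H\,e^{-v^*Hv}\big]dv\ \ge\ N^{-C}\,\mathbb E\det H\ \,\mathbb E\det H^{-1}.$$
Markov's inequality and a polynomially fine net now give $|\log\det H-\log\mathbb E\det H|\le CL$ uniformly. This proves the bounds on $\Delta$, and also $\Delta_z(y)\ge cNy-CL$ on $\mathcal B$.

The trace bound follows from $\operatorname{tr}G(y)\le\Delta(2y)-\Delta(y)$. For a small constant $\theta$, the inequality $\Delta(y)-\Delta(\theta y)\le2\log(1/\theta)\operatorname{tr}G(y)$ gives $\operatorname{tr}G(y)\ge cNy$ on $\mathcal B$ whenever $Ny\gg L$. Finally, the number of singular values in $[0,y]$ is at least $\operatorname{tr}G(\theta'y)-2\theta'^2\operatorname{tr}G(y)$. Take $\theta'$ a small constant. ∎

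For earlier bounds on the least singular value, see [5, 13].

**Lemma 2.2.** *For $z\ne0$ and $u>0$, $\ \mathbb P(\|zY^{-1}\|_2\ge N/u)\le Cu$.*

*Proof.* Take $\phi$ bi-invariant, and let $x$ be an independent uniform unit vector. Multiplying $\phi$ on the right by $1+(e^{i\theta}-1)xx^*$ preserves its law. By Schur's complement formula, it turns $x^*zY^{-1}x$ into $(1-fe^{i\theta})^{-1}$, with $f$ independent of $\theta$. Averaging over $\theta$ gives $\mathbb P(|x^*zY^{-1}x|\ge1/u)\le Cu$. For every fixed matrix $B$, the Paley–Zygmund inequality gives $|x^*Bx|\ge c\|B\|_2/N$ with probability at least $c$. Combine the two bounds. ∎

*Proof of Theorem 1(a).* The two lemmas, with $y=N^{-10}$, give $N^{-1}\log|\det Y|\to U(z)$ in probability. By Lemma 2.2, $\|Y^{-1}(W'-W)\Lambda\|\to0$ in probability. So the limit is the same for $W'\Lambda$. ∎

We now fix the scales
$$K=L^{23},\qquad\eta=K/N,\qquad d=M^2\sim N/L^7,\quad M\text{ even}.\tag{2.5}$$
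Write $G_z=G_z(\eta)$, and define $\tilde G_z$ in the same way from $YY^*$. The following estimate, proved in the Appendix, says that almost eigenvectors at distant points are almost orthogonal. Estimates of this kind for independent entries are in [14].

**Lemma 2.3.** *Whp, for all $z,z'$ in a fixed bulk annulus, $\|G_z^{1/2}G_{z'}^{1/2}\|^2\le C\eta L/|z-z'|^2$. The same holds for $\tilde G$.*

## 3. Planting a Weighted Shift

Fix a split law and radii $R_{in}<a_0<a_1<b_-<b_+<a_2<a_3<R_{out}$. Take $\mathcal B$ to contain $a_0\le|z|\le a_3$ in its interior. A constant $\delta\in(0,1/2)$ will be chosen in Section 4.

On $\mathbb Z/d$, let $r^0_j$ rise linearly from $a_0$ at $j=0$ to $a_3$ at $j=(1-\delta)d$, and then return linearly to $a_0$. Let $u$ be the $\lceil L^3\rceil$-fold convolution of the uniform law on the integers of modulus at most $M/(4\lceil L^3\rceil)$. It is symmetric and supported in $[-M/4,M/4]$, and
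$$|\hat u(\theta)|\le e^{-L^3}\quad\text{for }CL^3/M\le|\theta|\le\pi.\tag{3.1}$$
Put $r=r^0*u$. Smoothing acts only near the two corners, so $\sum_j|r_j-r_j^0|\le C$. Define $S$ on $\mathbb C^d$ by $Se_j=r_je_{j+1}$. Slowly varying shifts are a classical tool in operator approximation [16], and their wave packets are studied in [17].

**Proposition 3.1.** *Whp $W$ admits a random matrix $E$, on an auxiliary probability space, with the following properties.*

*(i) Surely $\|E\|\le L^{O(1)}/N$, and $(1+E)\phi V=VS$ for some $N\times d$ matrix $V$ with singular values in $[c,N]$.*

*(ii) For every matrix $B$ and every $k\ge1$, $\ \mathbb E|\operatorname{Re}\operatorname{tr}BE|^k\le\big(\sqrt k\,L^{O(1)}\|B\|_2/N\big)^k$.*

Property (ii) is needed only for designs.

### 3.1 Wave Packets

Let $f=1_{[0,M/2)}*u$. Index by $\alpha$ the $2d$ pairs of a position $j_\alpha\in\frac M2\mathbb Z$ modulo $d$ and a frequency $\theta_\alpha\in\frac{2\pi}M\mathbb Z$ modulo $2\pi$. Define row vectors and points by
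$$\psi_\alpha(j)=M^{-1/2}f(j-j_\alpha)e^{ij\theta_\alpha},\qquad z_\alpha=r^0_{j_\alpha}e^{i\theta_\alpha}.$$
A disk of radius $s\ge1/M$ contains at most $Cds^2$ of the $z_\alpha$. Let $\Psi_k$ be the matrix with rows $\eta^{-k/2}\psi_\alpha(S-z_\alpha)^k$, and let $k_0=\lceil L\rceil$. We claim that
$$\tfrac12\le\Psi_0^*\Psi_0\le1,\qquad\|\Psi_k\|\le CL^2(CL^{-4})^k+N^{-10}\quad(1\le k\le k_0).\tag{3.2}$$

The window $f$ occupies at most $M$ consecutive sites, and its translates by multiples of $M/2$ sum to one. So $\Psi_0^*\Psi_0$ is diagonal with entries in $[1/2,1]$.

The vector $\psi_\alpha(S-z_\alpha)^k$ is supported within $2M$ of $j_\alpha$. By (3.1), up to an error $e^{-L^3/2}$, its frequencies lie within $CL^4/M$ of $\theta_\alpha$. For a row $\psi$, the $j$th entry of $\psi(S-z_\alpha)$ is
$$r_j\big(\psi(j+1)-e^{i\theta_\alpha}\psi(j)\big)+(r_j-|z_\alpha|)e^{i\theta_\alpha}\psi(j).$$
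Each factor $S-z_\alpha$ therefore multiplies the norm by at most $CL^4/M$, up to a negligible error. Each row of $\Psi_k$ is also orthogonal, up to a negligible error, to all but $CL^4$ others. Since $M\sqrt\eta\sim L^8$, the Schur test gives (3.2).

### 3.2 Holomorphic Families of Almost Eigenvectors

We work on the events of Lemmas 2.1 and 2.3. By Lemma 2.2 we may also assume that $Y_\alpha=z_\alpha-\phi$ satisfies $\|Y_\alpha^{-1}\|_2\le N^4$ for all $\alpha$. Then (2.2) gives
$$\log|\det Y_\alpha|^2\ge2NU_N(z_\alpha)-CL.\tag{3.3}$$
Let $n=\lfloor cK\rfloor$, with $c$ from Lemma 2.1.

We shall use the following truncation twice. Suppose that $\Sigma_\alpha$ is an average of matrices $BB^*/n$, where $B$ is $N\times n$ and $BB^*\le2G_z$ for some $z$ within $\sqrt\eta$ of $z_\alpha$. Put $T=\sum\Sigma_\alpha$. By Lemma 2.3,
$$\operatorname{tr}\Sigma_\alpha T\le\frac Cn\sum_\beta\frac{\eta L}{\eta+|z_\alpha-z_\beta|^2}\le\frac{Cd\eta L^2}n\le CL^{-5}.$$
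So the spectral projection $P$ of $T$ on $[0,L^{-4}]$ satisfies
$$\|PTP\|\le L^{-4},\qquad\operatorname{tr}(1-P)\Sigma_\alpha\le C/L.\tag{3.4}$$
The same holds with $\tilde G$ in place of $G$.

Let the columns of $O_\alpha$ be $n$ orthonormal left singular vectors of $Y_\alpha$ with singular values at most $\eta$. Truncating $O_\alpha O_\alpha^*/n$ gives a projection $\tilde P$. Put $\Xi_\alpha=\tilde PO_\alpha$.

**Lemma 3.2.** *For each $\alpha$ there are matrices $w(\zeta)$ and $b(\zeta)$, of sizes $N\times n$ and $n\times n$, holomorphic on $|\zeta|\le1$, such that*
$$(Y_\alpha+\sqrt\eta\,\zeta)w=\eta\,\Xi_\alpha b,\qquad w^*w+b^*b=1\ \text{ on }|\zeta|=1,\qquad\|w(0)\|_2^2\ge cn.$$

*Proof.* Let $F(\zeta)=[\,Y_\alpha+\sqrt\eta\,\zeta,\ -\eta\Xi_\alpha\,]$. By the Smith normal form, there is a polynomial matrix $\mathcal N$ with $n$ columns, of rank $n$ at every $\zeta$, such that $F\mathcal N=0$. By the matrix Fejér–Riesz theorem, $\mathcal N^*\mathcal N=\mathcal O^*\mathcal O$ on the circle, with $\mathcal O$ polynomial and invertible on the closed disk. Set $\Theta=\binom wb=\mathcal N\mathcal O^{-1}$. This gives the first two properties, and $\|\Theta(0)\|\le1$.

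Up to signs, the maximal minors of $F$ are the complementary minors of $\Theta$ times a common factor $h$. This factor is holomorphic, because the minors of $\Theta$ have no common zero. Thus $\det FF^*=|h|^2\det\Theta^*\Theta$. Since $\log|h|$ is subharmonic,
$$\log\det\Theta(0)^*\Theta(0)\ge\log|\det Y_\alpha|^2-\int_0^{2\pi}\log\det H_{z_\alpha+\sqrt\eta e^{i\theta}}(\eta)\,\frac{d\theta}{2\pi}\ge-CK.$$
The last step uses (2.2), (3.3) and the bounded second derivatives of $U_N$. Hence $\|\Theta(0)x\|\ge c\|x\|$ on a subspace of codimension at most $n/4$.

By (3.4), the positive matrix $1-O_\alpha^*\Xi_\alpha$ has trace $o(n)$. So on a subspace of codimension $o(n)$,
$$\|b(0)x\|\le2\|O_\alpha^*\Xi_\alpha b(0)x\|=2\eta^{-1}\|O_\alpha^*Y_\alpha w(0)x\|\le2\|w(0)x\|.$$
Intersecting the two subspaces gives the third property. ∎

Let $w_{\alpha k}$ and $b_{\alpha k}$ be the Taylor coefficients, with $w_{\alpha,-1}=0$. They have norm at most one, and
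$$Y_\alpha w_{\alpha k}+\sqrt\eta\,w_{\alpha,k-1}=\eta\,\Xi_\alpha b_{\alpha k}.\tag{3.5}$$
For $|\zeta|=1$ and $z=z_\alpha+\sqrt\eta\,\zeta$ we have $w^*H_z(\eta)w\le\eta^2$, so $ww^*\le G_z$. The truncation therefore applies to the circle average $\Sigma_\alpha=\frac1n\sum_kw_{\alpha k}w_{\alpha k}^*$. From now on $P$ is the resulting projection.

### 3.3 Gluing

Take independent complex Gaussian vectors $g_\alpha\in\mathbb C^n$ with covariance $1/n$. Let $X_k$ have columns $w_{\alpha k}g_\alpha$, and let $Z_k$ have columns $\Xi_\alpha b_{\alpha k}g_\alpha$. Put $V=\sum_{k<k_0}X_k\Psi_k$. By (3.5),
$$R:=VS-\phi V=\eta\sum_{k<k_0}Z_k\Psi_k+\sqrt\eta\,X_{k_0-1}\Psi_{k_0}.\tag{3.6}$$

We use Rudelson's inequality [18]. For a matrix $X$ with at most $N$ rows and independent columns $x_\alpha$, it states that
$$\mathbb E\|X\|^2\le2\|\mathbb EXX^*\|+CL\,\mathbb E\max_\alpha\|x_\alpha\|^2.\tag{3.7}$$
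For at most $N$ centered Gaussian vectors, $\mathbb E\max\|x_\alpha\|^2\le CL\max\mathbb E\|x_\alpha\|^2$. With (3.4), this bounds both $\mathbb E\|PX_k\|^2$ and $\mathbb E\|Z_k\|^2$ by $CL^2$.

Next consider the Gram matrix of $X=PX_0$. The covariance of each column has trace at least $c$ and norm at most $1/n$. So whp all diagonal entries exceed $c/2$. The off-diagonal part is four times the average of its blocks $X_I^*X_{I^c}$ over all index sets $I$. Applying (3.7) conditionally on $X_I$ gives
$$\mathbb E\|X_I^*X_{I^c}\|^2\le2L^{-4}\,\mathbb E\|X\|^2+CL^2\,\mathbb E\max_\beta\operatorname{tr}(X^*\Sigma_\beta X)\le CL^{-2}+CL^3\cdot L^{-4}.$$
Hence the least singular value of $PX_0$ is at least $c$ whp. By (3.2), the terms with $k\ge1$ contribute $O(1/L)$ to $PV$ in mean norm. So there is an event $\mathcal G$ of probability at least $1/2$ on which
$$s_{\min}(PV)\ge c,\qquad\|PV\|\le CL,\qquad\|V\|\le N,\qquad\|R\|\le C\eta L.$$

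Condition on $\mathcal G$, and denote conditional means by a bar. The matrix $V_1=P\phi V=PVS-PR$ has singular values in $[c,CL]$. Put $V_1^+=(V_1^*V_1)^{-1}V_1^*$ and $\Pi=V_1V_1^+$. For a unit vector $x$, (3.4) gives $\mathbb E\|x^*PX_k\|^2\le L^{-4}$. Since $\Pi\le CV_1V_1^*$, it follows that $\|\overline\Pi\|=o(1)$. Define
$$E=RV_1^+-\overline{RV_1^+}\,(1-\overline\Pi)^{-1}(P-\Pi).\tag{3.8}$$
We have $V_1^+\phi V=1$ and $(P-\Pi)\phi V=0$. So $E\phi V=R$, which proves (i).

The second term in (3.8) makes $\overline E=0$, because $V_1^+P=V_1^+$ and $\Pi P=\Pi$. The maps from $g=(g_\alpha)$ to $V_1$ and to $R/\eta$ are linear, with norm at most $C$ into $\|\cdot\|_2$. So $E$ is $\eta L^{O(1)}$-Lipschitz on $\mathcal G$. Extend $\operatorname{Re}\operatorname{tr}BE$ to all $g$ with the same Lipschitz constant. Gaussian concentration, together with $\mathbb P(\mathcal G)\ge1/2$ and $\overline E=0$, gives (ii). ∎

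## 4. Opening the Gaps

We now prescribe the characteristic polynomial by changing one column. This is the pole placement of control theory [19]. The planted shift makes the required change tiny.

**Proposition 4.1.** *Let $\delta$ be small enough and $N$ large, and assume the event of Lemma 2.1 with $C_1=\sqrt{C_0}+2$. For each $E$ as in Proposition 3.1(i), there is $E'$ with $\|E'\|\le N^{-3}$ such that the spectrum of $(1+E+E')\phi$ satisfies both conditions defining $\mathcal S(\nu,\varepsilon/2)$.*

### 4.1 The Size of the Characteristic Polynomial

Put $\pi_k=r_{-1}\cdots r_{-k}$ and $\mathfrak m(z)=\prod_j\max(|z|,r_j)$. Then $\det(z-S)=z^d-\pi_d$, and row $0$ of the adjugate of $z-S$ is
$$\ell(z)=\sum_{k<d}\pi_kz^{d-1-k}e_{-k}^T.$$
A fixed fraction of the weights lies well above $a_2$, and another well below $a_1$. So there is $\kappa>0$, independent of $\delta$, with
$$|z^d-\pi_d|\le2e^{-4\kappa d}\,\mathfrak m(z)\qquad(a_1\le|z|\le a_2).\tag{4.1}$$
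The sequence $r_{-1},\dots,r_{-d}$ is within $O(\delta d)$ in $\ell^1$ of a decreasing sequence. For a decreasing sequence, $\mathfrak m(z)=\max_k\pi_k|z|^{d-k}$, and each $k$ attains the maximum at some radius in $[a_0,a_3]$. Hence there is $C_*$, independent of $\delta$, such that
$$e^{-C_*\delta d}\,\mathfrak m(z)\le\|\ell(z)\|\le CN\,\mathfrak m(z)\qquad(|z|\le C_1),\tag{4.2}$$
and each $k<d$ has a radius $s_k\in[a_0,a_3]$ with
$$\pi_ks_k^{d-1-k}\ge e^{-C_*\delta d}\,\mathfrak m(s_k).\tag{4.3}$$
Fix $\delta$ with $4C_*\delta\le\kappa$.

Complete the columns of $V$ by an orthonormal basis of their orthogonal complement. In this basis, whose condition number is at most $CN$, the matrix $(1+E)\phi$ becomes
$$\begin{pmatrix}S&B\\0&D\end{pmatrix},\qquad\|B\|,\|D\|\le C.\tag{4.4}$$
By [20, Theorem 1.4], an $n'\times n'$ contraction has a perturbation of norm at most $4\tau$ with eigenvalue gaps at least $\tau^4/n'^5$ and eigenvector condition number at most $n'^2/\tau$. This holds for any $\tau<1/2$ and large $n'$.

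So after changing $D$ by at most $N^{-C_0-6}$, its eigenvalues $\xi_i$ are $N^{-C}$-separated and $\|(z-D)^{-1}\|\le N^C/\min_i|z-\xi_i|$. Let $x_i$ be unit eigenvectors. After adding Gaussian noise of the same size to $B$, we may also assume that
$$|\ell(\xi_i)Bx_i|\ge N^{-C}\|\ell(\xi_i)\|\quad\text{for all }i.\tag{4.5}$$
Let $\chi(z)=\det(z-D)$.

**Lemma 4.2.** *For $N^{-1/2}\le|z|\le C_1$, we have $\mathfrak m|\chi|\le e^{NU_N+N^{4/5}}$. If also $\min|z-\xi_i|\ge N^{-C'}$, with $C'$ fixed, then $\mathfrak m|\chi|\ge e^{NU_N-N^{4/5}}$. Under the same distance condition, $\mathfrak m|\chi|\ge N^{-o(N)}$ for $|z|\le3N^{-1/2}$.*

*Proof.* Split $\mathbb Z/d$ into the arcs $I=\{j:r_j^0<|z|\}$ and $J=\{j:r_j^0\ge|z|\}$, one of which may be empty. In $z-S$, delete the shift entry from the last column of $I$. If $J$ runs from $j_1$ to $j_2$, replace column $j_2$ by $-r_{j_2}e_{j_1}$. After a permutation of columns, the result is a direct sum of bidiagonal blocks, with diagonal entries $z$ on $I$ and $-r_j$ on $J$. Its determinant is comparable to $\mathfrak m(z)$ in modulus, and its inverse has norm at most $CN$.

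In the original basis we obtain a matrix $\hat Y$ with $|\det\hat Y|\asymp\mathfrak m|\chi|$. It differs from $Y$ by a term of norm $L^{O(1)}/N$ and a term of rank at most two and norm at most $CN$. Take $y=N^{-3/4}$. The functions $\log(s^2+y^2)$ and $y^2/(s^2+y^2)$ are monotone and $1/y$-Lipschitz for $s\ge0$. So (2.2) and interlacing give, for the singular values $\hat s_i$ of $\hat Y$,
$$\Big|\sum\log(\hat s_i^2+y^2)-2NU_N\Big|+\sum\frac{y^2}{\hat s_i^2+y^2}\le N^{3/4}L^{O(1)}.$$
This proves the upper bound. The distance condition gives $\hat s_i\ge N^{-C}$. Then $\log(1+y^2/\hat s_i^2)\le CLy^2/(\hat s_i^2+y^2)$, which proves the lower bound. For $|z|\le3N^{-1/2}$, only $o(N)$ of the $\hat s_i$ are below $1/L$, because $\tilde\rho\{0\}=0$. This gives the last claim. ∎

Evaluating at $\xi_i+N^{-C'}$, with $C'$ large, gives the same lower bounds for $\mathfrak m(\xi_i)|\chi'(\xi_i)|$.

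### 4.2 The New Polynomial

Let $p=(z^d-\pi_d)\chi=\sum p_kz^k$, and put $\beta_k=\inf_{r>0}r^{-k}e^{NU_N(r)}$.

On $[b_-,b_+]$, the function $U_\nu$ is the maximum of $m+1$ lines in $\log r$, with slopes $0<\gamma_0<\dots<\gamma_m<1$. The $j$th line is the tangent to $U$ of slope $\gamma_j$, lowered by some $h_j\ge0$. Here $h_0=h_m=0$, and the two extreme lines touch $U$ at $b_-$ and $b_+$. Let $n_j=\lfloor N\gamma_j\rfloor$ and
$$q(z)=\sum_{k\notin[n_0,n_m]}p_kz^k+e^{-2\kappa d}\sum_{j=0}^me^{-Nh_j}\beta_{n_j}z^{n_j}.\tag{4.6}$$

By (4.1) and Lemma 4.2, $|p|\le e^{NU_N-3\kappa d}$ on $a_1\le|z|\le a_2$. For $n_0\le k\le n_m$, the infimum defining $\beta_k$ is attained in this range. Cauchy's estimate gives $|p_k|\le e^{-3\kappa d}\beta_k$ for these $k$. Thus
$$|q-p|\le2Ne^{-2\kappa d}\max_{n_0\le k\le n_m}\beta_k|z|^k\le2Ne^{NU_N-2\kappa d}.\tag{4.7}$$
In particular, $|q-p|\le N^{-cN}$ for $|z|\le3N^{-1/2}$.

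*The zeros of $q$.* Apply Cauchy's estimate on the circles attaining $\beta_{n_0}$ and $\beta_{n_m}$, whose radii tend to $b_-$ and $b_+$. Between these circles, the low and high parts of the first sum in (4.6) are at most $Ne^{-\kappa d}$ times the terms $j=0$ and $j=m$, respectively. So a single monomial dominates on each compact subset of a gap of $\nu$. There $q$ has no zeros, and $N^{-1}\log|q|\to U_\nu$.

At each $z\neq0$ outside $b_-\le|z|\le b_+$, the middle expression in (4.7) is at most $e^{N(U(z)-c_z)}$ for some $c_z>0$. Also $N^{-1}\log|p|\to U$ in measure, by Lemma 4.2 and $d=o(N)$. Hence $N^{-1}\log|q|\to U_\nu$ in measure on $|z|\le C_1$. It remains to realize $q$ by a tiny perturbation.

*Realizing $q$.* Adding a vector $\binom{v}{v'}$ to column $0$ of (4.4) changes the characteristic polynomial to
$$p(z)-\chi(z)\,\ell(z)\big[v+B(z-D)^{-1}v'\big].$$
Choose
$$v'=\sum_i\tau_ix_i,\qquad\tau_i=\frac{(p-q)(\xi_i)}{\chi'(\xi_i)\,\ell(\xi_i)Bx_i}.$$
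By (4.2), (4.5), (4.7) and Lemma 4.2, $|\tau_i|\le e^{-2\kappa d+C_*\delta d+o(d)}$. The function
$$h(z)=\frac{p-q}\chi-\sum_i\tau_i\frac{\ell(z)Bx_i}{z-\xi_i}$$
has no poles and is $O(z^{d-1})$ at infinity. So $h=\ell(z)v$ for a unique $v$. With these choices the characteristic polynomial is $q$.

The coefficient of $z^{d-1-k}$ in $h$ is $\pi_kv_{-k}$. Take a circle about $0$ of radius within $1/N$ of $s_k$, at distance at least $N^{-3}$ from all $\xi_i$. On it, $|h|\le\mathfrak m\,e^{-2\kappa d+C_*\delta d+o(d)}$. Cauchy's estimate and (4.3) give $|v_{-k}|\le e^{-\kappa d}$.

In the original basis, all the changes made in this section have total norm at most $CN^{-C_0-5}$. Since $\|\phi^{-1}\|\le N^{C_0/2}$, they can be written as $E'\phi$ with $\|E'\|\le N^{-3}$. This proves Proposition 4.1. ∎

## 5. Restoring the Singular Values

A similarity and a dilation, both close to the identity, bring the singular values back to $\Lambda$. We need an expansion property, in the spirit of [21], which is proved in the Appendix.

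**Lemma 5.1.** *Whp, $\|[W,h]\|_2+\|[\Lambda,h]\|_2\ge c\|h\|_2$ for all traceless Hermitian $h$.*

**Proposition 5.2.** *On this event there is a real linear map $\mathcal L$ from matrices to Hermitian matrices, of norm $L^{O(1)}$ for both $\|\cdot\|$ and $\|\cdot\|_2$, with the following property. If $\|E\|\le N^{-1/2}$, there are a real $s$ and a Hermitian $\Omega$ such that $e^{i\Omega}W\Lambda$ is similar to $(1+s)(1+E)W\Lambda$, and*
$$|s|\le L^{O(1)}\|E\|,\qquad\|\Omega-\mathcal LE\|\le L^{O(1)}\|E\|^2.$$

*Proof.* For Hermitian $h$, let $T(h)$ be the upper triangular matrix with real diagonal such that $T(h)+T(h)^*=h$. The standard bound for triangular truncation gives $\|T(h)\|\le CL\|h\|$, and clearly $\|T(h)\|_2\le\|h\|_2$.

We have $\Lambda T(h)\Lambda^{-1}=T(\Gamma h)$, where $\Gamma$ multiplies $h_{ij}$ by $\Gamma_{ij}=e^{-|\log\lambda_i-\log\lambda_j|}$. Equivalently, $\Gamma h$ is the average of $\Lambda^{iu}h\Lambda^{-iu}$ over a Cauchy variable $u$. So $\Phi h=W(\Gamma h)W^*$ preserves the trace and is a contraction in both norms.

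Suppose that $\|h\|_2=1$ and $\|(h+\Phi h)/2\|_2^2\ge1-\theta$. The parallelogram identity gives $\|h-\Phi h\|_2^2\le4\theta$ and $\|\Gamma h\|_2^2\ge1-2\theta$. The latter implies $\|h-\Gamma h\|_2^2\le2\theta$. As $|\lambda_i-\lambda_j|\le C(1-\Gamma_{ij})$, both commutators in Lemma 5.1 are $O(\sqrt\theta)$.

Hence $(1+\Phi)/2$ contracts traceless Hermitian matrices by a factor $1-c$ in $\|\cdot\|_2$. On the same space, its $k$th power has norm at most $\min(1,\sqrt N(1-c)^k)$ for $\|\cdot\|$. Summing the Neumann series shows that the map
$$(s,h)\mapsto2s+h-\Phi h\qquad(\operatorname{tr}h=0)$$
onto the Hermitian matrices has an inverse bounded by $C$ for $\|\cdot\|_2$ and by $CL$ for $\|\cdot\|$.

Now set
$$W'=(1+s)(1+T(h))(1+E)\,W\,(1+T(\Gamma h))^{-1}.$$
Then $W'\Lambda$ is the conjugate of $(1+s)(1+E)W\Lambda$ by $1+T(h)$. The condition $W'W'^*=1$ reads
$$2s+h-\Phi h=-(E+E^*)+\mathcal Q(s,h,E).$$
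With $\rho=|s|+\|h\|+\|E\|$, the Hermitian remainder $\mathcal Q$ has norm at most $L^{O(1)}\rho^2$ and Lipschitz constant at most $L^{O(1)}\rho$. The contraction mapping theorem gives a solution with $\rho\le CL\|E\|$. It lies within $L^{O(1)}\|E\|^2$ of the solution $(s_1,h_1)$ of the linearized equation. Take $e^{i\Omega}=W'W^*$ and $i\mathcal LE=s_1+T(h_1)+E-WT(\Gamma h_1)W^*$. ∎

*Proof of Theorem 1(b).* Apply Proposition 5.2 to $E+E'$ from Propositions 3.1 and 4.1. The dilation by $1+o(1)$ is absorbed in $\varepsilon$. We obtain
$$e^{i\Omega}W\in\mathcal S(\nu,\varepsilon),\qquad\|\Omega\|\le L^{O(1)}/N,\qquad\|\Omega-\mathcal LE\|\le L^{O(1)}/N^2.\tag{5.1}$$
This proves the theorem. ∎

*Proof of the Corollary.* Suppose that $\nu$ is a limit. For fixed $y>0$, (2.2) gives
$$N^{-1}\log|\det(z-W'\Lambda)|\le U(z)+y/|z|+o(1).$$
So $U_\nu\le U$. Since $|\det W'\Lambda|=\det\Lambda$, upper semicontinuity gives $U_\nu(0)\ge U(0)$. Rotation invariance gives $U_\nu\ge U_\nu(0)$.

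Conversely, suppose that $U(0)\le U_\nu\le U$. Since also $U_\nu\ge\log r$, the two potentials agree outside the ring. On $[b_-,b_+]$, replace $U$ by the maximum of its tangents at $b_\pm$ and finitely many supporting lines of $U_\nu$, all in the variable $\log r$. The result is the potential of a split law. As $b_-\downarrow R_{in}$ and $b_+\uparrow R_{out}$, the two tangents tend to $U(0)$ and $\log r$. So split laws approximate $\nu$. Theorem 1(b) and a diagonal argument finish the proof. ∎

## 6. Unitary Designs

### 6.1 Designs That Break the Theorem

The rotation (5.1) is small, but that alone does not let us match moments exactly. We also use the fact that it is spread over many directions.

Define a Markov operator by $\mathcal Kf(W)=\mathbb Ef(e^{i\Omega}W)$, where the mean is over the auxiliary randomness of Proposition 3.1. Put $\Omega=0$ for exceptional $W$. Since (5.1) tolerates errors of size $N^{-2}$, all choices can be made on finite nets, so measurability causes no difficulty.

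Let $\mathcal P$ be the space of real valued polynomials of total degree at most $2t$ in the entries of $W$ and $\overline W$. We claim that, in $L^1$ of Haar measure,
$$\|\mathcal Kf-f\|_{L^1}\le o(1)\|f\|_{L^1}\quad\text{uniformly for }f\in\mathcal P.\tag{6.1}$$
The proof combines Gaussian averaging of Bernstein's inequality, as in [22], with the overlap identity of the low degree method [23].

For Hermitian $B$, let $\partial_Bf(W)$ be the derivative of $u\mapsto f(e^{iuB}W)$ at $u=0$. This function of $u$ has frequencies at most $2t\|B\|$. Bernstein's inequality and invariance of Haar measure give $\|\partial_Bf\|_{L^1}\le2t\|B\|\,\|f\|_{L^1}$. Also $\partial_Bf\in\mathcal P$.

Let $\partial^kf(W)$ be the tensor $(B_1,\dots,B_k)\mapsto\partial_{B_1}\cdots\partial_{B_k}f(W)$. Insert independent standard Gaussian Hermitian matrices, for which $\mathbb E\|B_j\|\le C\sqrt N$. The Khintchine–Kahane inequality, applied in each variable, yields
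$$\big\|\,\|\partial^kf\|_2\big\|_{L^1}\le(Ct\sqrt N)^k\|f\|_{L^1}.\tag{6.2}$$

Fix $W$, and let $\Omega'$ be an independent copy of $\Omega$. By (5.1), $\|\Omega'\|_2\le L^{O(1)}N^{-1/2}$. Moreover $\operatorname{tr}\Omega\Omega'$ is within $L^{O(1)}N^{-2}$ of $\operatorname{tr}(\mathcal LE)\Omega'$. Proposition 3.1(ii), applied conditionally on $\Omega'$, gives
$$\|\mathbb E\,\Omega^{\otimes k}\|_2^2=\mathbb E(\operatorname{tr}\Omega\Omega')^k\le\big(\sqrt k\,L^{O(1)}N^{-3/2}\big)^k.\tag{6.3}$$
Taylor's formula reads $\mathcal Kf-f=\sum_{k\ge1}\langle\partial^kf,\mathbb E\,\Omega^{\otimes k}\rangle/k!$. Hence
$$\|\mathcal Kf-f\|_{L^1}\le\|f\|_{L^1}\sum_{k\ge1}\frac{k^{k/4}}{k!}\Big(\frac{t\,L^{O(1)}}{N^{1/4}}\Big)^k.$$
This proves (6.1) when $A$ is large enough.

By (6.1), the map $\mathcal Kf\mapsto\int(f-\mathcal Kf)\,dW$ is a well defined functional of norm $o(1)$ on the subspace $\mathcal K\mathcal P$ of $L^1$. By the Hahn–Banach theorem, it is represented by a function $u$ with $\|u\|_\infty=o(1)$. Thus
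$$\int(1+u)\,\mathcal Kf\,dW=\int f\,dW\qquad(f\in\mathcal P).$$
Taking $f=1$ shows that $1+u$ is a probability density. Draw $W$ from it, and output $e^{i\Omega}W$. The output is an exact $t$-design, and it lies in $\mathcal S(\nu,\varepsilon)$ whp. This proves Theorem 2(b). ∎

### 6.2 Designs That Obey the Theorem

We may take $t=\lceil NL\rceil$. Since $\mu$ is rotation invariant, we may also multiply $W$ by an independent uniform phase. Then every polynomial of degree at most $t$ in $W$ and at most $t$ in $\overline W$ has its Haar mean.

Fix $z\ne0$ and a bound $C_2$ on $\|Y\|$. Let $k\in\{t-1,t\}$ be odd, and let $T_k$ be the Chebyshev polynomial. The even polynomial
$$Q(s)=2\Big(\frac{T_k(s/C_2)}{ks/C_2}\Big)^2$$
is nonnegative. It is at least $1$ on $[0,c/t]$, and at most $C/(1+t^2s^2)$ on $[0,C_2]$. So under the design,
$$\mathbb P\big(s_{\min}(Y)\le c/t\big)\le C\,\mathbb E_{\rm Haar}\operatorname{tr}G_z(1/t)\le C\,\mathbb E_{\rm Haar}\min\big(t^{-2}\|Y^{-1}\|_2^2,\,L\big)+C/N,$$
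where we used Lemma 2.1. By Lemma 2.2, the right side is $O(N\sqrt L/t)=o(1)$.

Now take $y=N^{-1/2}$. By Chebyshev expansion, $\log(s^2+y^2)$ and $y^2/(s^2+y^2)$ are within $N^{-2}$ on $[0,C_2]$ of even polynomials of degree at most $N^{3/4}$. Comparing first and second moments with Haar measure, we find that $N^{-1}\log\det H_z(y)\to2U(z)$ in probability and $\mathbb E\operatorname{tr}G_z(y)\le C\sqrt N$. When $s_{\min}(Y)\ge c/t$,
$$0\le\log\det H_z(y)-\log|\det Y|^2\le CL\operatorname{tr}G_z(y).$$
So $N^{-1}\log|\det Y|\to U(z)$ in probability. This proves Theorem 2(a). ∎

## Appendix. Two Estimates for Haar Matrices

### A.1 Proof of Lemma 2.3

Take $\phi$ bi-invariant. Then $\phi^*$ has the same law, so it suffices to treat $G$. Moving $z$ by $\eta$ changes $H_z(\eta)$ by a bounded factor in the operator order. So it suffices to treat pairs $z,z'$ from an $\eta$-net.

Write $H,H',G,G'$ for the matrices at these two points. Let $\theta=\|G^{1/2}G'^{1/2}\|$, with left and right singular vectors $x,x'$. Work on the event $\mathcal A$ of Lemma 2.1. There $\operatorname{tr}G\asymp K$, and
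$$\operatorname{tr}H^{-1/2}\le C\int_\eta^\infty y^{-2}\operatorname{tr}G_z(y)\,dy\le CNL.$$

*A large overlap produces many pairs of vectors.* Suppose that $\theta\ge\theta_0$. Let $g,g'$ be independent standard complex Gaussian vectors, and let $a>0$ be a small constant. Put
$$v=H^{-1/2}(g+\sqrt{aK}\,x),\qquad v'=H'^{-1/2}(g'+\sqrt{aK}\,x').$$
Write $V=[v,v']$, $Z=\operatorname{diag}(z,z')$ and $\tau=|v^*v'|/(\|v\|\|v'\|)$. With probability at least $1/4$,
$$\|v\|^2\asymp\|v'\|^2\asymp N/\eta,\qquad c\theta_0\le\tau\le\tfrac12,\tag{A.1}$$
$$\|\phi V-VZ\|_2^2\le CN,\qquad\|V^*(\phi V-VZ)\|\le CNL.\tag{A.2}$$

To see (A.1), note that $\|G^{1/2}g\|^2=\operatorname{tr}G+O(\sqrt K)$ in probability. Also $\eta^2v^*v'$ is the sum of $aK\theta$, a term of order $\sqrt K\theta$, and a symmetric variable of variance at most $CK$. The first bound in (A.2) follows from $\|YH^{-1/2}\|\le1$. The entries in the second are quadratic forms in the shifted Gaussians. Their matrices have trace norm at most $CNL$ and operator norm at most $1/\eta$, so the entries have mean modulus at most $CNL$.

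By Cauchy–Schwarz, (A.1) and (A.2) still hold with probability at least $e^{-CK}$ when the shifts are removed. The unshifted $V$ has density at most $\pi^{-2N}\det H\det H'\,e^{-\|\phi V-VZ\|_2^2}$. Bound the determinants by (2.2) and average over $\phi$:
$$\mathbb P(\mathcal A,\theta\ge\theta_0)\le e^{CK+2NU_N(z)+2NU_N(z')}\int_{\rm(A.1)}\mathbb E\big[1_{\rm(A.2)}\,e^{-\|\phi V-VZ\|_2^2}\big]\frac{dV}{\pi^{2N}}.\tag{A.3}$$

*Each pair is unlikely.* Fix $V$, and put
$$Q=V^*V,\qquad X=\phi VQ^{-1/2},\qquad J=X^*X,\qquad Z'=Q^{1/2}ZQ^{-1/2}.$$
The singular values $\rho_1,\rho_2$ of $Z'$ satisfy
$$\rho_1\rho_2=|zz'|,\qquad\rho_1^2+\rho_2^2=|z|^2+|z'|^2+\frac{\tau^2|z-z'|^2}{1-\tau^2}.\tag{A.4}$$
Condition (A.2) forces $\|J-Z'^*Z'\|\le C\eta L$.

The matrix $J$ is the compression of $\Lambda^2$ to a uniformly random orthonormal pair. For a uniform unit vector $o\in\mathbb C^N$ and $B>0$, we have $\mathbb E(o^*Bo)^{-N}=1/\det B$. Markov's inequality with $B=\Lambda^2+\omega$, optimized over $\omega$, gives
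$$\mathbb P(o^*\Lambda^2o\le\rho^2)\le\rho^{2N}e^{-2NU_N(\rho)}.$$
For $\rho\asymp1$, the same bound holds up to a constant for the second vector given the first. Indeed, a compression of $B$ to a hyperplane has determinant at least $\det B/\|B\|$. In the eigenbasis of $Z'^*Z'$ we obtain
$$\mathbb P\big(\|J-Z'^*Z'\|\le C\eta L\big)\le e^{CKL}|zz'|^{2N}e^{-2NU_N(\rho_1)-2NU_N(\rho_2)}.\tag{A.5}$$

Given $J$, the matrix $X$ is uniform on $\{X^*X=J\}$. Let $F(J)$ be the conditional mean of $e^{-\|XQ^{1/2}-VZ\|_2^2}$. The image of $dX/\pi^{2N}$ under $X\mapsto J$ is the Wishart measure
$$\frac{(\det J)^{N-2}\,dJ}{\pi(N-1)!\,(N-2)!}.$$
The integral of $F$ against this measure is $(\det Q)^{-N}$. Since $\log F$ is $N^C$-Lipschitz for $J\asymp1$, it follows that $F(J)\le N^CN!^2(\det Q\det J)^{-N}$ there. On the event in (A.5), $(\det J)^{-N}\le e^{CKL}|zz'|^{-2N}$.

The same Wishart formula gives $N!^2\int_{\rm(A.1)}(\det Q)^{-N}dV/\pi^{2N}\le N^C$. So (A.3) is at most
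$$\exp\Big(CKL-2N\inf_{\rm(A.1)}\big[U_N(\rho_1)+U_N(\rho_2)-U_N(z)-U_N(z')\big]\Big).$$
Write the $\log\rho_i$ as $s\pm b$, and $\log|z|,\log|z'|$ as $s\pm b_0$. By (A.4), $b$ is bounded and $b^2-b_0^2\ge c\tau^2|z-z'|^2$. The function $U_N$ is convex in $\log r$, and uniformly convex near $s$. Hence the bracket is at least $c(b^2-b_0^2)$, and
$$\mathbb P(\mathcal A,\theta\ge\theta_0)\le\exp\big(CKL-cN\theta_0^2|z-z'|^2\big).$$
Take $\theta_0^2=C'\eta L/|z-z'|^2$ with $C'$ large, and sum over the net. ∎

### A.2 Proof of Lemma 5.1

Cut the unit circle into $k$ equal arcs, where $k$ is a large constant. Whp each arc contains at most $2N/k$ eigenvalues of $W$. Condition on the eigenvalues and work in the eigenbasis of $W$, with one block for each arc. In this basis $\Lambda$ is conjugated by an independent Haar unitary.

For a fixed projection $Q$ of rank $j\le N/2$,
$$\mathbb E\|(1-Q)\Lambda Q\|_2^2=\frac{j(N-j)N}{N^2-1}\operatorname{Var}(\lambda)\ge cj.$$
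The norm on the left is $C$-Lipschitz in the Haar unitary and in $Q$. By concentration on $U(N)$, it exceeds $c'\sqrt j$ except with probability $e^{-cNj}$. The block diagonal projections of rank $j$ have a net, of mesh a small multiple of $\sqrt j$, with at most $(j+1)^ke^{CNj/k}$ elements. So for large $k$, whp all of them satisfy $\|(1-Q)\Lambda Q\|_2^2\ge c_1j$, with $c_1$ independent of $k$.

Let $h'$ be traceless, Hermitian and block diagonal. Choose an eigenbasis of $h'$ that respects the blocks. The graph with weights $|\Lambda_{ij}|^2$ in this basis has degrees at most $C_0$ and edge expansion at least $c_1$. Cheeger's inequality gives $\|[\Lambda,h']\|_2\ge c_2\|h'\|_2$, with $c_2$ independent of $k$.

Whp this holds for all $k$ rotations of the partition by $0,2\pi/k^2,\dots,2\pi(k-1)/k^2$. Two points at angular distance $\vartheta$ are separated by at most a fraction $k\vartheta+1/k$ of these partitions. So if $h$ is traceless Hermitian and $\|h\|_2=1$, its block diagonal part $h'$ satisfies
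$$\|h-h'\|_2^2\le Ck\|[W,h]\|_2+1/k$$
for one of them. On the other hand, $c_2\|h'\|_2\le\|[\Lambda,h]\|_2+C\|h-h'\|_2$. For large $k$, these two inequalities bound the sum of the commutator norms below by a positive constant. ∎
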